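# Adversarial Dueling Bandits with Qualitative Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the qualitative dueling bandit (QDB) problem, pulling an arm returns a grade from an ordered set, and the agent is judged by the probability that its grades beat those of each arm. With i.i.d. grades this probability can be driven to $1/2$. We determine what remains when an adversary chooses the grades. Sublinear regret is impossible with two arms and three grades. Nevertheless, against any oblivious adversary and on any partially ordered set, a simple algorithm beats every arm with probability $1/4-o(1)$. The constant $1/4$ is optimal already for grades with two criteria, and the worst-case value for $K$ arms is $1/4+\Theta(1/\log K)$. Up to an arbitrarily small loss, the guarantee can be combined with logarithmic regret on stochastic instances. Against an adaptive adversary on the real line, we find the exact value for every $K$ under three feedback models. As $K$ grows, it tends to $0$ with grades alone, $1/8$ with duels alone, and $1/4$ with both.

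## 1 Introduction

In the multi-armed bandit (MAB) problem, an agent pulls one of $K$ arms in each round and collects a numeric reward. A central fact about this problem is that statistical assumptions are unnecessary. Even if an adversary chooses the rewards, the agent can do asymptotically as well as the best arm (Auer et al., 2002).

The dueling bandit (DB) problem (Yue et al., 2012) replaces rewards by comparisons between two arms. It suits applications whose outcomes have no meaningful numeric value.

Often only one arm can be tried at a time, but its outcome can be graded. A patient receives a single treatment and reports its benefit and its side effects on verbal scales. This is the *qualitative dueling bandit* (QDB) problem (Busa-Fekete et al., 2013; Xu, Honda and Sugiyama, 2019), in which one arm beats another if it tends to receive the better grade. Xu et al. showed that using whole grade distributions can be arbitrarily more efficient than converting consecutive pulls into duels.

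Their analysis assumes that these distributions never change. We ask what an agent can guarantee without that assumption. The difficulty is that a grade has no fixed worth. A middling grade is valuable if most other grades turn out to be poor, and nearly worthless if they turn out to be excellent. The agent must therefore act before the utility of its action is determined.

We show that this difficulty costs exactly a factor of two. In hindsight, some mixture of arms beats every arm with probability at least $1/2$. Online, the best guarantee that holds for all ordered sets and all numbers of arms is $1/4$. We also show that against an adaptive adversary on a rich scale, grades become less useful than duels, which reverses the conclusion of the stochastic theory. One constant is left open. For finite totally ordered scales, we place the worst-case value between $0.283$ and $0.317$.

Section 2 reviews earlier work, and Section 3 defines the problem. Sections 4 and 5 treat oblivious and adaptive adversaries. All proofs are in the appendices.

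## 2 Related Work

Two lines of research are relevant. The first concerns preference feedback. Busa-Fekete et al. (2013) compared arms through random outcomes in a partially ordered set. Xu et al. (2019) proved logarithmic regret bounds for totally ordered grades. Both papers assume a stochastic environment.

Adversarial versions of the DB problem have been studied by Dudík et al. (2015) and Saha et al. (2021), and Liu et al. (2026) study adversarial learning from rankings. In these models the loss of a round is determined in that round. Our first algorithm builds on Sparring (Ailon et al., 2014; Dudík et al., 2015), in which two MAB algorithms play against each other. The new ingredient is a reward that also involves all earlier grades.

The second line concerns objectives that are not sums over rounds. Sublinear regret is possible for some of them (Even-Dar et al., 2009). It is impossible for risk-adjusted returns and for ratios (Even-Dar et al., 2006; Mannor and Shimkin, 2008). One then seeks the best attainable approximation, as Immorlica et al. (2019) did for bandits with knapsacks. We are not aware of such a result for the QDB criterion.

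Several techniques in the proofs come from elsewhere:

- Minimax duality combined with an entropy analysis of Thompson sampling follows Russo and Van Roy (2016) and Bubeck et al. (2015).
- The distribution that produces $1/e$ is the one used in robust pricing by Bergemann and Schlag (2008).
- Switching algorithms after a failed test follows Bubeck and Slivkins (2012).
- Adaptively nested intervals were used against random sampling by Ben-Eliezer and Yogev (2020).

## 3 Problem Formulation

There are $K\ge2$ arms and a known, even number $T$ of rounds. Grades lie in a partially ordered set $(\mathcal L,\preceq)$. Examples are a scale $[L]=\{1,\dots,L\}$, and the set $[L]^2$ of grades with two criteria, ordered coordinatewise. Define

$$
\mu(x,y)=\begin{cases}1&x\succ y,\\0&x\prec y,\\1/2&\text{otherwise,}\end{cases}
\qquad \phi=\mu-\tfrac12 .
$$

For distributions $P$ and $Q$, let $\mu(P,Q)=\mathbb E[\mu(X,Y)]$ with independent $X\sim P$ and $Y\sim Q$.

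In round $t$ the adversary assigns a grade $x_{t,i}$ to every arm $i$. Simultaneously, the agent pulls an arm $a_t$, and it then observes $y_t=x_{t,a_t}$. An *oblivious* adversary fixes the whole array in advance, possibly at random. An *adaptive* adversary may use everything that happened before round $t$. A *stochastic instance* has independent entries $x_{t,i}\sim P^{(i)}$. Under *full feedback*, the agent sees all $K$ grades after each round.

Let $\hat P^{(i)}$ and $\hat Q$ be the empirical distributions of $(x_{t,i})_{t\le T}$ and $(y_t)_{t\le T}$. The regret against arm $i$ and the *winning probability* are

$$
R_T(i)=\frac1T\sum_{s,t\le T}\phi(x_{s,i},y_t),\qquad
W_T=\min_i\mu(\hat Q,\hat P^{(i)})=\frac12-\max_i\frac{R_T(i)}T .
$$

Thus $W_T$ is the Mann–Whitney statistic of the agent's grades against its strongest rival.

This is the empirical form of the criterion of Xu et al. A Condorcet winner is an arm $a^*$ with $\mu(P^{(a^*)},P^{(i)})\ge1/2$ for all $i$. Their regret equals $T\phi\big(P^{(a^*)},\frac1T\sum_tP^{(a_t)}\big)$, while $R_T(i)=T\phi(\hat P^{(i)},\hat Q)$.

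For every array, the matrix $\phi(\hat P^{(i)},\hat P^{(j)})$ is skew-symmetric. By the minimax theorem, some fixed mixture of arms beats every arm with probability at least $1/2$. Any shortfall from $1/2$ is therefore a cost of acting online.

Call $w$ *attainable* if some algorithm has $\mathbb P[W_T<w]\to0$ as $T\to\infty$, uniformly over adversaries. The *value* is the supremum of the attainable numbers. We write $v(K,\mathcal L)$ for the value against oblivious adversaries.

On $[2]$ we have $\phi(x,y)=(x-y)/2$, so the problem is an ordinary adversarial MAB problem. Table 1 shows what changes with a third grade.

**Table 1.** An instance on $[3]$. A single fair coin selects $Z\in\{1,3\}$.

| | First half | Second half |
|---|---|---|
| Arm 1 | always $2$ | always $Z$ |
| Arm 2 | $1$ or $3$, by independent fair coins | always $Z$ |

Arm 1 is better if $Z=1$, and arm 2 is better if $Z=3$. The agent learns $Z$ only when its choice no longer matters.

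**Proposition 1.** *On the instance in Table 1, every algorithm has $\mathbb E[\max_iR_T(i)]\ge T/32-O(\sqrt T)$, even under full feedback.*

The proof is in Appendix D.

## 4 Qualitative Dueling Bandit with an Oblivious Adversary

In hindsight, the worth of a grade $x$ is $\mu(x,\hat Q)$. After $n$ rounds, the known part of this quantity and the weight of the unknown part are

$$
u_n(x)=\frac1T\sum_{t\le n}\mu(x,y_t),\qquad \tau_n=1-\frac nT .
$$

Algorithm 1 pairs consecutive rounds. Each grade is scored as if all remaining grades were equal to that of its partner. The scores are passed to the adversarial MAB algorithm Exp3.P.

> **Algorithm 1: Sparring with memory**
>
> Start two independent copies $E_1,E_2$ of Exp3.P. For $n=0,2,\dots,T-2$:
>
> 1. Let $E_1$ choose $a_{n+1}$ and $E_2$ choose $a_{n+2}$. Pull these arms in turn.
> 2. Give $E_1$ the reward $u_n(y_{n+1})+\tau_n\,\mu(y_{n+1},y_{n+2})$.
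> 3. Give $E_2$ the reward $u_n(y_{n+2})+\tau_n\,\mu(y_{n+2},y_{n+1})$.

Put $\eta_T=\sqrt{K\log(KT)/T}$.

**Theorem 1.** *For every partially ordered set and every oblivious adversary, Algorithm 1 satisfies*

$$
W_T\ge\frac14-8\eta_T
$$

*with probability at least $1-2/T$.*

The proof is in Appendix B. The algorithm only compares grades that it has observed, and the bound does not depend on $\mathcal L$. The proof uses only the identity $\mu(x,y)+\mu(y,x)=1$ and a triangle inequality. Both survive averaging, so the theorem also holds when $\mu$ is the average verdict of raters who order the grades differently.

The next theorem shows that the constant cannot be improved, and gives the rate at which it is approached.

**Theorem 2.**

*(a) For every $K\ge2$, with the infimum taken over finite partially ordered sets,*

$$
\frac14+\frac1{8(1+\log K)}\ \le\ \inf_{\mathcal L}v(K,\mathcal L)\ \le\ \frac14+\frac3{4\log_2K}.
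$$

*(b) For grades with two criteria, $\inf_{K,L}v(K,[L]^2)=1/4$.*

*The upper bounds hold even under full feedback. The lower bound in (a) holds even against adaptive adversaries.*

The proof is in Appendix C. The term $1/\log K$ has an informational explanation. To reward its favored arm retroactively, the adversary must reveal something about that arm, and it has only $\log K$ nats to reveal. The algorithm behind the lower bound in (a) comes from minimax duality, and we do not claim that it is efficient.

A single criterion is strictly easier than two, although its value remains far from $1/2$.

**Theorem 3.** *For totally ordered scales,*

$$
\frac{17}{60}\ \le\ \inf_{K,L}v(K,[L])\ \le\ \frac12-\frac1{2e}.
$$

*The upper bound holds even under full feedback, and the lower bound holds even against adaptive adversaries.*

The proof is in Appendix D.

Finally, robustness is compatible with logarithmic regret. Let $\mathcal A$ be any algorithm and let $\varepsilon\in(0,1)$. Assume that $T$ is large enough that $\gamma=3K\log(KT)/(\varepsilon^2T)$ is at most $1$.

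> **Algorithm 2: Guarded $\mathcal A$**
>
> 1. In each round $s$, with probability $\gamma$, probe by pulling a uniformly random arm. Let $\zeta_{s,i}$ indicate a probe of arm $i$. Otherwise run one step of $\mathcal A$, which never sees the probes.
> 2. After each even round $n$, compute
> $$\hat R_n(i)=\frac K{\gamma n}\sum_{s,t\le n}\zeta_{s,i}\,\phi(y_s,y_t).$$
> 3. Once $\max_i\hat R_n(i)>3\varepsilon T$, run Algorithm 1 from this $n$ onward, keeping all earlier grades in $u_n$.

**Theorem 4.** *Against every oblivious adversary, Algorithm 2 has $W_T\ge\frac14-4\varepsilon-11\eta_T$ with probability at least $1-3/T$.*

*On a stochastic instance with a Condorcet winner $a^*$, let $N_T$ and $N_T^{\mathcal A}$ count the pulls of other arms by Algorithm 2 and by $\mathcal A$ run alone. Then*

$$
\mathbb E[N_T]\le\Big(1+\frac1\varepsilon\Big)\Big(\mathbb E[N_T^{\mathcal A}]+\frac{3K\log(KT)}{\varepsilon^2}\Big)+2 .
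$$

The proof is in Appendix E. For example, let $\mathcal A$ be Thompson Condorcet sampling. If $a^*$ strictly beats every other arm and the conditions of Theorem 1 of Xu et al. (2019) hold, then $\mathbb E[N_T^{\mathcal A}]=O(\log T)$. The guarded version therefore also has logarithmic regret.

## 5 Qualitative Dueling Bandit with an Adaptive Adversary

On a fixed finite set of grades, Theorem 2 shows that $1/4$ remains attainable against an adaptive adversary. We now take $\mathcal L=\mathbb R$, so that new grades can always be placed between old ones.

We compare grades with duels. In a *duel*, the agent names a second arm $b_t$ together with $a_t$ and observes $\mu(x_{t,a_t},x_{t,b_t})$. The second arm only provides information, and $W_T$ is still computed from the grades of $a_t$. With duels alone, the agent does not observe $y_t$.

Define $d_t(i,j)=\mathbf 1[i\ne j]\,\mu(x_{t,i},x_{t,j})$ when duels are available, and $d_t(i,j)=\mathbf 1[i\ne j]$ when they are not.

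> **Algorithm 3: Self-play with memory**
>
> Run one copy of Exp3.P. In round $t$:
>
> 1. Let it draw $a_t$, and draw $b_t$ independently from the same distribution.
> 2. If grades are observed, give it the reward $u_{t-1}(y_t)+\tau_{t-1}d_t(a_t,b_t)$.
> 3. If only duels are observed, give it the reward $d_t(a_t,b_t)$.

**Theorem 5.** *For $\mathcal L=\mathbb R$ and every $K\ge2$, the values against adaptive adversaries are exactly as follows.*

| Feedback | Value | Limit as $K\to\infty$ |
|---|---|---|
| Grades alone | $\dfrac1{2K}$ | $0$ |
| Duels alone | $\dfrac{(K+1)^2}{8K^2}$ | $1/8$ |
| Grades and duels, or full feedback | $\dfrac{K+1}{4K}$ | $1/4$ |

*In each case, Algorithm 3 has $W_T$ at least the value minus $O(\eta_T)$, with probability $1-O(1/T)$.*

The proof is in Appendix F. The three values are strictly increasing for every $K$. Grades compare outcomes across rounds, and duels compare arms within a round. The adversary can exploit the absence of either kind of comparison. One grade and one duel per round together attain the value of full feedback.

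## 6 Conclusions

We studied the QDB problem without stochastic assumptions. Against an oblivious adversary, the optimal universal winning probability is $1/4$. A reduction to two MAB algorithms attains it, and it can be approached while keeping logarithmic regret on stochastic instances. Against an adaptive adversary on the real line, we obtained the exact values of grades, duels and their combination.

Two questions remain. The first is the exact constant in Theorem 3. The second is the value when $T$ is unknown, since our algorithms use the horizon through $\tau_n$.

## References

- Ailon, N., Karnin, Z., and Joachims, T. (2014). Reducing dueling bandits to cardinal bandits. *ICML*.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
- Ben-Eliezer, O., and Yogev, E. (2020). The adversarial robustness of sampling. *PODS*.
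- Bergemann, D., and Schlag, K. (2008). Pricing without priors. *Journal of the European Economic Association*.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*.
- Bubeck, S., and Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*.
- Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Bubeck, S., and Slivkins, A. (2012). The best of both worlds: stochastic and adversarial bandits. *COLT*.
- Busa-Fekete, R., Szörényi, B., Weng, P., Cheng, W., and Hüllermeier, E. (2013). Top-$k$ selection based on adaptive sampling of noisy preferences. *ICML*.
- Dudík, M., Hofmann, K., Schapire, R., Slivkins, A., and Zoghi, M. (2015). Contextual dueling bandits. *COLT*.
- Even-Dar, E., Kearns, M., and Wortman, J. (2006). Risk-sensitive online learning. *ALT*.
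- Even-Dar, E., Kleinberg, R., Mannor, S., and Mansour, Y. (2009). Online learning for global cost functions. *COLT*.
- Immorlica, N., Sankararaman, K., Schapire, R., and Slivkins, A. (2019). Adversarial bandits with knapsacks. *FOCS*.
- Liu, M., Chen, Y., Fan, Z., Farina, G., Ozdaglar, A., and Zhang, K. (2026). Online learning and equilibrium computation with ranking feedback. arXiv:2603.19221.
- Mannor, S., and Shimkin, N. (2008). Regret minimization in repeated matrix games with variable stage duration. *Games and Economic Behavior*.
- Russo, D., and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Saha, A., Koren, T., and Mansour, Y. (2021). Adversarial dueling bandits. *ICML*.
- Xu, L., Honda, J., and Sugiyama, M. (2019). Dueling bandits with qualitative feedback. *AAAI*. arXiv:1809.05274.
- Yue, Y., Broder, J., Kleinberg, R., and Joachims, T. (2012). The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences*.

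## Appendix A: Preliminaries

Since $\mu(\hat Q,\hat Q)=1/2$, the regret decomposes as

$$
R_T(i)=\sum_{s=1}^TC_s(i),\qquad C_s(i)=\frac1T\sum_{t=1}^T\big[\mu(x_{s,i},y_t)-\mu(y_s,y_t)\big]. \tag{1}
$$

Deleting a bounded number of rounds changes $W_T$ by $O(1/T)$, so we ignore divisibility when splitting time into a fixed number of equal parts. Since $W_T\ge0$, a randomized adversary that forces $\mathbb E[W_T]\le w+o(1)$ shows that the value is at most $w$.

**Lemma 1.** *For all grades, and hence for all distributions, $\mu(x,z)-\mu(y,z)\le\mu(x,y)$.*

*Proof.* If $x\succ y$, the right side is $1$. If $x\prec y$, transitivity gives $\mu(x,z)\le\mu(y,z)$. Otherwise the right side is $1/2$. The left side exceeds $1/2$ only if $x\succ z\succ y$, which would imply $x\succ y$. ∎

**Lemma 2** (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Section 3.2). *Let $g_1,\dots,g_m\in[0,1]^K$ be reward vectors. Each may depend on the past, provided that it is conditionally independent of the current draw $a_t$. Exp3.P, tuned for $m$ rounds and confidence $1/T$, satisfies*

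$$
\max_i\sum_{t\le m}\big[g_t(i)-g_t(a_t)\big]\le5.15\sqrt{mK\log(KT)}
$$

*with probability at least $1-1/T$.*

For finite $\mathcal L$ we use an auxiliary *$n$-stage game*. Fix a finite $\varepsilon$-net $\mathcal D$ of the distributions on $\mathcal L$ in total variation (TV). At stage $b$, a strategy chooses a probability vector $\sigma_b$ on the arms as a function of earlier stages. A tuple $(P_{b,1},\dots,P_{b,K})\in\mathcal D^K$ is then revealed, and we set $Q_b=\sum_j\sigma_{b,j}P_{b,j}$.

**Lemma 3.** *Fix $K,\mathcal L,n,\varepsilon$. An agent that observes only its own grades can simulate any strategy over $m$ rounds so that, with probability $1-o(1)$ as $m\to\infty$:*

- *the empirical distribution of each arm $i$ is within $2\varepsilon$ of $\frac1n\sum_bP_{b,i}$ in TV;*
- *the agent's empirical distribution is within $2\varepsilon$ of $\frac1n\sum_bQ_b$ in TV.*

*The convergence is uniform over strategies and adaptive adversaries.*

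*Proof.* Split the rounds into $n$ equal blocks. In each round of block $b$, probe a uniform arm with probability $m^{-1/2}$, and otherwise draw an arm from $\sigma_b$. Estimate each arm's grade frequencies in the block by importance weighting the probes. Report the nearest element of $\mathcal D$ to the strategy as $P_{b,i}$.

Each estimation error is an average of martingale differences and has variance $O(Kn/\sqrt m)$. Each of the agent's grade frequencies differs from the $\sigma_b$-mixture of the arms' frequencies by a bias of at most $m^{-1/2}$ and a martingale term of variance $O(n/m)$. By Chebyshev's inequality, these finitely many errors all vanish in probability. Rounding to $\mathcal D$ adds at most $\varepsilon$. ∎

## Appendix B: Proof of Theorem 1

We prove a form that allows a late start.

**Lemma 4.** *Run Algorithm 1 from an even $n_0$ against an oblivious adversary. Conditionally on the first $n_0$ rounds, with probability at least $1-2/T$, every arm $i$ satisfies*

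$$
\sum_{s>n_0}C_s(i)\le\frac{(T-n_0)^2}{4T}+8T\eta_T .
$$

*Proof.* Condition on the array of grades. Consider a pair $B=\{n+1,n+2\}$, and let $s'$ be the partner of $s\in B$. Define

$$
g_s(i)=u_n(x_{s,i})+\tau_n\,\mu(x_{s,i},y_{s'})\in[0,1].
$$

The copy of Exp3.P that acts in round $s$ receives $g_s(a_s)$. The array is fixed and the two copies draw independently, so $g_s$ is conditionally independent of $a_s$.

For any grade $z$, reindexing and Lemma 1 give

$$
\begin{aligned}
\sum_{s\in B}\big[\mu(x_{s,i},z)-\mu(y_s,z)\big]
&=\sum_{s\in B}\big[\mu(x_{s,i},z)-\mu(y_{s'},z)\big]\\
&\le\sum_{s\in B}\mu(x_{s,i},y_{s'})\\
&=1+\sum_{s\in B}\big[\mu(x_{s,i},y_{s'})-\mu(y_s,y_{s'})\big].
\end{aligned}
$$

Apply this to $z=y_t$ for every $t>n$ in (1). The terms with $t\le n$ contribute $u_n(x_{s,i})-u_n(y_s)$. Hence

$$
\sum_{s\in B}C_s(i)\le\tau_n+\sum_{s\in B}\big[g_s(i)-g_s(a_s)\big].
$$

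There are $m=(T-n_0)/2$ pairs, and their weights $\tau_n$ sum to

$$
\frac{m(m+1)}T\le\frac{(T-n_0)^2}{4T}+\frac12 .
$$

By Lemma 2, with probability at least $1-2/T$, the two MAB regrets sum to at most $5.15\sqrt2\,T\eta_T<7.5\,T\eta_T$. Since $T\eta_T\ge1$, the claim follows. ∎

Taking $n_0=0$ gives $\max_iR_T(i)\le T/4+8T\eta_T$, which proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

**Lemma 5.** *In the $n$-stage game, some strategy ensures, for every sequence of tuples and every arm $i$,*

$$
\frac1{n^2}\sum_{b,c}\phi(P_{b,i},Q_c)\le\frac14-\frac1{8(1+\log K)}+\sqrt{\frac{\log K}{2n}} .
$$

*Proof.* Strategies form a finite product of simplices, and the left side is affine in the strategy. By the minimax theorem, it suffices to achieve the bound in expectation for each known joint distribution of the tuples and an arm $I$.

Let $\mathcal F_b$ be generated by the first $b$ tuples. Let $\lambda_b$ be the law of $I$ given $\mathcal F_b$, and let $H_b\in[0,\log K]$ be its expected entropy. For $b\le c$,

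$$
\mathbb E[\mathrm{KL}(\lambda_c\|\lambda_b)]=H_b-H_c .
$$

Use the Thompson sampling strategy $\sigma_b=\lambda_{b-1}$. Since $\sum_{b,c}\phi(Q_b,Q_c)=0$, the expected loss is the average over $(b,c)$ of

$$
\mathbb E\big[\mu(P_{b,I},Q_c)-\mu(Q_b,Q_c)\big]
=\mathbb E\sum_i\big(\lambda_{\max(b,c),i}-\lambda_{b-1,i}\big)\,m_i ,
$$

where $m_i=\mu(P_{b,i},Q_c)\in[0,1]$.

The increment $\lambda_b-\lambda_{b-1}$ contributes at most $\sqrt{(H_{b-1}-H_b)/2}$, by Pinsker's and Jensen's inequalities. Its average contribution is at most $\sqrt{\log K/(2n)}$. For $b<c$ there remains

$$
D_{bc}=\mathbb E\sum_i(\lambda_{c,i}-\lambda_{b,i})\,m_i .
$$

*Symmetrization.* Given $\mathcal F_b$, draw $\lambda'$ from the conditional law of $\lambda_c$, independently of $\mathcal F_c$. Then $\mathbb E[\lambda'\mid\mathcal F_c]=\lambda_b$, so we may replace $\lambda_b$ by $\lambda'$ in $D_{bc}$. Put

$$
\pi_{ij}=\frac{(\lambda_{c,i}-\lambda'_i)_+\,(\lambda'_j-\lambda_{c,j})_+}{\mathrm{TV}(\lambda_c,\lambda')},
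$$

with $\pi=0$ if $\lambda_c=\lambda'$. By Lemma 1,

$$
D_{bc}=\mathbb E\sum_{i,j}\pi_{ij}(m_i-m_j)\le\mathbb E\sum_{i,j}\pi_{ij}\,\mu(P_{b,i},P_{b,j}).
$$

Exchanging $\lambda_c$ and $\lambda'$ transposes $\pi$, so $\mathbb E[\pi\mid\mathcal F_b]$ is symmetric. The numbers $\mu(P_{b,i},P_{b,j})$ are $\mathcal F_b$-measurable, and each sums with its transpose to $1$. Therefore

$$
D_{bc}\le\tfrac12\,\mathbb E[\mathrm{TV}(\lambda_c,\lambda')].
$$

*Overlap.* Let $A(p,q)=\sum_i\sqrt{p_iq_i}$. We use the standard inequalities $1-\mathrm{TV}\ge A^2/2$ and $A\ge e^{-\mathrm{KL}/2}$. By Cauchy–Schwarz,

$$
\mathbb E[A(\lambda_c,\lambda')\mid\mathcal F_b]
=\sum_i\mathbb E\big[\sqrt{\lambda_{c,i}}\mid\mathcal F_b\big]^2
\ge\mathbb E[A(\lambda_c,\lambda_b)\mid\mathcal F_b]^2 .
$$

Jensen's inequality gives $\mathbb E[A(\lambda_c,\lambda')]\ge e^{-(H_b-H_c)}$, and then

$$
D_{bc}\le\tfrac12-\tfrac14e^{-2|H_b-H_c|}. \tag{2}
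$$

*Summation.* Let $\Lambda=\log K$ and $f(r)=\frac1n\sum_be^{-2(r-H_b)}\mathbf 1[r\ge H_b]$. Then $\int_0^\infty f=1/2$. On $[\Lambda,\infty)$ the function $f$ is a multiple of $e^{-2r}$, so $\int_\Lambda^\infty f^2=(\int_\Lambda^\infty f)^2$. By Cauchy–Schwarz,

$$
\frac1{n^2}\sum_{b,c}e^{-2|H_b-H_c|}=4\int_0^\infty f^2
\ge\frac4\Lambda\Big(\int_0^\Lambda f\Big)^2+4\Big(\int_\Lambda^\infty f\Big)^2\ge\frac1{1+\Lambda}.
$$

Together with (2), this yields

$$
\frac1{n^2}\sum_{b<c}D_{bc}\le\frac14-\frac1{4n}-\frac18\Big(\frac1{1+\Lambda}-\frac1n\Big)\le\frac14-\frac1{8(1+\Lambda)} .
$$

This completes the proof of the lemma. ∎

**Lower bound in (a).** The function $\mu$ is $1$-Lipschitz in TV in each argument. Combine Lemmas 3 and 5, taking $n$ large and $\varepsilon$ small.

**Upper bound in (a).** Let $n=\lfloor\log_2K\rfloor$. Index the arms by $\{0,1\}^n$, making any extra arms duplicates. Order the set $\{0,\dots,n\}\times\{0,1\}^n$ by

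$$
(b,p)\prec(c,q)\iff b<c,\quad p_{1:b}=q_{1:b},\quad p_{1:c}\ne q_{1:c}.
$$

This relation is transitive. Indeed, if also $(c,q)\prec(d,r)$, then $r_{1:c}=q_{1:c}$. Thus $r$ agrees with $p$ on the first $b$ bits but not on the first $c$.

Draw $\xi$ uniformly from $\{0,1\}^n$ and use equal phases $b=0,\dots,n$. Throughout phase $b$, arm $i$ has grade $(b,\xi_{1:b}\,i_{b+1:n})$. Everything observable through phase $b$ is independent of $\xi_{b+1:n}$.

Arm $\xi$ has grade $(c,\xi)$ in phase $c$. This grade never loses to a grade of the agent. It beats a grade that the agent received in phase $b$ exactly when $b<c$ and the pulled arm differs from $\xi$ on bits $b+1,\dots,c$. That event has probability $1-2^{b-c}$. Hence

$$
\frac{\mathbb E[R_T(\xi)]}T=\frac1{2(n+1)^2}\sum_{b<c}(1-2^{b-c})
\ge\frac{n(n-1)}{4(n+1)^2}\ge\frac14-\frac3{4(n+1)} .
$$

The bound follows from $n+1\ge\log_2K$.

**Proof of (b).** Theorem 1 gives the lower bound. For the upper bound, take as grades the nonempty words of length at most $n$ over $[M]$. Put $p\succ q$ when $p$ is a proper prefix of $q$.

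List the words in dictionary order twice, once for the usual order of the letters and once for the reverse. A word precedes another in both lists exactly when it is a proper prefix of it. The order therefore embeds in $[L]^2$, where $L$ is the number of words.

Index the arms by $[M]^n$ and draw $\xi$ uniformly from this set. In each of the equal phases $b=1,\dots,n$, arm $i$ has grade $\xi_{1:b-1}\,i_b$.

Compare the grade of arm $\xi$ in phase $c$ with the agent's grade in phase $b$. If $c<b$, arm $\xi$ wins. If $c=b$, neither wins. If $c>b$, the agent wins when it has guessed $\xi_b$, which has probability $1/M$, and otherwise neither wins. Thus

$$
\frac{\mathbb E[R_T(\xi)]}T=\frac{n-1}{4n}\Big(1-\frac1M\Big).
$$

Let $n,M\to\infty$. ∎

## Appendix D: Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Let $P_1,P_2$ be the first-half distributions. Put $I=1$ if $Z=1$ and $I=2$ if $Z=3$. The empirical distribution of arm $I$ has expected TV distance $O(T^{-1/2})$ from $(P_I+\delta_Z)/2$. Hence

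$$
\mathbb E[R_T(I)]=\frac12\sum_t\mathbb E\big[\phi(P_I,y_t)+\phi(Z,y_t)\big]+O(\sqrt T).
$$

In the first half, $a_t$ is independent of $Z$, and $y_t$ has law $P_{a_t}$ given $(a_t,Z)$. We have $\phi(P_1,P_2)=0$, and $\phi(1,P_j)+\phi(3,P_j)=0$ for both $j$. These rounds therefore contribute nothing.

In the second half $y_t=Z$, and $\mathbb E[\phi(P_I,Z)]=\frac12(\frac12-\frac14)=\frac18$. The total is $T/32+O(\sqrt T)$. ∎

For Theorem 3, write $Pu$ for the mean of a function $u$ under $P$.

**Lemma 6.** *Let $\tau\in(0,1]$ and let $u:[L]\to[0,1-\tau]$ be nondecreasing. For $z\in[L+1]$, put $u^z(y)=u(y)+\tau\mathbf 1[y\ge z]$. Any distributions $P_1,\dots,P_K$ on $[L]$ have a mixture $Q$ such that*

$$
P_iu^z-Qu^z\le\frac\tau2-\frac{\tau^2}{10}\qquad\text{for all }i,z .
$$

*Proof.* Let $Z$ be a random threshold with distribution function $H$. Put $\bar u=u+\tau H$ and $c=\max_jP_j\bar u$. By the minimax theorem, it suffices to show, for every such $Z$, that $G=\max_iP_iu^Z-c$ has mean at most $\tau/2-\tau^2/10$.

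Generate $Z$ from a uniform $r\in(0,1)$, so that $y\ge Z$ exactly when $H(y)\ge r$. For any $\kappa\ge-1$ we have $(1+\kappa)(P_i\bar u-c)\le0$. Therefore $G\le\max_y\psi(y)$, where

$$
\psi(y)=\tau\big(\mathbf 1[H(y)\ge r]-H(y)\big)-\kappa\big(\bar u(y)-c\big).
$$

The points $(H(y),u(y))$ lie on a continuous nondecreasing curve from $(0,0)$ to $(1,1-\tau)$. Choose a point $(\beta,u_*)$ on it with $u_*+\tau\beta=c$. Put $\alpha=1-\beta$ and $w=1-\tau-u_*\ge0$. Then $H(y)>\beta$ implies $u(y)\ge u_*$, and $H(y)<\beta$ implies $u(y)\le u_*$.

*Case $r=\beta+\delta$ with $\delta>0$.* Take $\kappa=\tau(1-r)/(c+\tau\delta)$. If $H(y)<r$, then $\psi(y)\le\kappa c$. Otherwise $\bar u(y)-c\ge\tau\delta$, so $\psi(y)\le\tau(1-r)-\kappa\tau\delta=\kappa c$. Thus

$$
G\le\tau(1-r)-\tau^2\,\frac{\delta(\alpha-\delta)}{c+\tau\delta}.
$$

*Case $r=\beta-\delta$ with $\delta>0$.* Take $\kappa=-\theta$, where $\theta=\tau\delta/(w+\tau\delta)\le1$. Write $\bar u-c=(u-u_*)+\tau(H-\beta)$.

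- If $H(y)<r$, then $\psi(y)\le0$.
- If $r\le H(y)<\beta$, then $\psi(y)\le\tau(1-r)-\theta\tau\delta$.
- If $H(y)\ge\beta$, then $\psi(y)\le\tau(1-\beta)+\theta w$.

The last two bounds are equal and nonnegative. Thus

$$
G\le\tau(1-r)-\tau^2\,\frac{\delta^2}{w+\tau\delta}.
$$

Integrate over $r$. Apply Jensen's inequality to each denominator, and then Cauchy–Schwarz with $c+w=1-\tau\alpha$. Omitting any term whose numerator is zero, we obtain

$$
\frac{\tau/2-\mathbb E[G]}{\tau^2}
\ge\frac{\alpha^3/6}{c+\tau\alpha/2}+\frac{\beta^3/3}{w+3\tau\beta/4}
\ge\frac{F(\beta)}{1+\tau(5\beta-2)/4},
$$

where $F(\beta)=\big(\sqrt{(1-\beta)^3/6}+\sqrt{\beta^3/3}\big)^2$.

The function $F$ is convex. Its tangents at $1/3$ and $1/2$ give

$$
F(\beta)\ge\frac19,\qquad F(\beta)\ge\frac{\sqrt2}{24}+\frac\beta8\ge\frac{2+5\beta}{40}.
$$

Since $1+\tau(5\beta-2)/4\le\max\{1,(2+5\beta)/4\}$, the last ratio is at least $1/10$. ∎

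**Lower bound in Theorem 3.** Split time into $k$ equal periods. In the period that begins after round $n$, set $u=u_n$ and $\tau=\tau_n$. Consider the stage game with vector payoff $(P_{b,i}u^z-Q_bu^z)_{i,z}$.

Blackwell's theorem (1956) concerns bounded vector payoffs and a closed convex target set. It states that if every mixed move of the opponent has a reply with expected payoff in the target, then some strategy drives the average payoff to the target. The rate depends only on the bound on the payoffs.

Lemma 6, applied to the averaged tuple, verifies this condition for the set of vectors whose coordinates are all at most $\tau/2-\tau^2/10$. Take enough stages and apply Lemma 3. With probability $1-o(1)$, for all $i$ and $z$,

$$
\sum_{s\text{ in the period}}\big[u^z(x_{s,i})-u^z(y_s)\big]\le\frac Tk\Big(\frac\tau2-\frac{\tau^2}{10}+5\varepsilon\Big).
$$

On $[L]$ we have $\mu(x,y)=\frac12\mathbf 1[x\ge y]+\frac12\mathbf 1[x\ge y+1]$. Whatever the later grades are, $\mu(\cdot,\hat Q)$ is therefore a convex combination of the functions $u^z$. The same bound thus holds for the sum of $C_s(i)$ over the period.

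Sum over the periods, and let $k\to\infty$ and $\varepsilon\to0$. The value is at least

$$
\frac12-\int_0^1\Big(\frac\tau2-\frac{\tau^2}{10}\Big)d\tau=\frac{17}{60}.
$$

**Upper bound in Theorem 3.** Let $q=1-1/M$ and index the arms by $[M]^n$. Draw $\xi_1,\dots,\xi_n\in[M]$ independently with $\mathbb P[\xi_b\le j]=q^{M-j}$. Use $n$ equal phases and start from $J_1=(0,1)$.

In phase $b$, place equally spaced points $z_0<\dots<z_M$ inside $J_b$. Independently in each round, arm $i$ has grade $z_{i_b}$ with probability $q^{i_b-1}$, and grade $z_0$ otherwise. Then set $J_{b+1}=(z_{\xi_b-1},z_{\xi_b})$. Only finitely many points can occur, so they can be relabeled as $[L]$, with $L$ independent of $T$.

Call a grade $z_j$ from phase $b$ *high* if $j\ge\xi_b$. High grades beat all grades of later phases, and the others lose to all of them.

The agent's choice in phase $b$ is independent of $\xi_b$. If it pulls an arm with $i_b=j$, its grade is high with probability $q^{j-1}q^{M-j}=q^{M-1}$. The grade of arm $\xi$ is high with probability

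$$
\mathbb E[q^{\xi_b-1}]=q^{M-1}\big(1+(M-1)(1-q)\big)=q^{M-1}+q^M .
$$

Consequently, $\mathbb E[\phi(x_{s,\xi},y_t)+\phi(x_{t,\xi},y_s)]=q^M$ whenever $s$ and $t$ lie in different phases. Within a phase we use $\phi\ge-1/2$. This gives

$$
\frac{\mathbb E[R_T(\xi)]}T\ge\frac{n-1}{2n}\,q^M-\frac1{2n},
$$

which tends to $1/(2e)$ as $n,M\to\infty$. ∎

## Appendix E: Proof of Theorem 4

Let $n_0$ be the switching time, with $n_0=T$ if there is no switch. Put $R_n(i)=\frac1n\sum_{s,t\le n}\phi(x_{s,i},y_t)$ and $R_0(i)=0$.

**Accuracy of the test.** Condition on the array and draw all probe indicators in advance. For a fixed arm $i$ and grade $z$, the variables $(K\zeta_{s,i}/\gamma-1)\phi(x_{s,i},z)$ are independent and centered. They are bounded by $K/(2\gamma)$ and have variance at most $K/(4\gamma)$.

By Bernstein's inequality, their sum over $s\le n$ exceeds $\varepsilon T$ in absolute value with probability at most

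$$
2e^{-\varepsilon^2\gamma T/K}=2(KT)^{-3}.
$$

Take a union bound over $i$, $n$ and the at most $KT$ grades in the array, and then average over $z=y_1,\dots,y_n$. With probability at least $1-1/T$,

$$
|\hat R_n(i)-R_n(i)|\le\varepsilon T\qquad\text{for all }i\text{ and all even }n\le n_0. \tag{3}
$$

**Oblivious adversaries.** One round changes $R_n(i)$ by at most $3/2$. The test did not trigger before $n_0$, so (3) gives $R_{n_0}(i)\le4\varepsilon T+3$.

For every grade $z$, Lemma 1 gives

$$
\sum_{s\le n_0}\big[\mu(x_{s,i},z)-\mu(y_s,z)\big]\le\frac1{n_0}\sum_{s,t\le n_0}\mu(x_{s,i},y_t)=R_{n_0}(i)+\frac{n_0}2 .
$$

Use this for the terms with $t>n_0$ in (1). The terms with $s,t\le n_0$ sum to $n_0R_{n_0}(i)/T$. Hence

$$
\sum_{s\le n_0}C_s(i)\le R_{n_0}(i)+\frac{n_0(T-n_0)}{2T}.
$$

Adding Lemma 4, with probability at least $1-3/T$,

$$
\max_iR_T(i)\le\frac{T^2-n_0^2}{4T}+4\varepsilon T+3+8T\eta_T .
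$$

This proves the first claim.

**Stochastic instances.** Let $S_n(i)=\frac1n\sum_{s,t\le n}\phi(x_{s,i},x_{t,a^*})$. Its mean is nonpositive, and changing the grades of one round changes it by at most $2$. By McDiarmid's inequality and $\gamma\le1$,

$$
\mathbb P[S_n(i)>\varepsilon T]\le e^{-\varepsilon^2T/2}\le(KT)^{-3}.
$$

Also $R_n(i)\le S_n(i)+N_n$. In view of (3), outside an event of probability $2/T$, a switch therefore requires $N_{n_0}>\varepsilon T$.

Before the switch, $\mathcal A$ makes at most $T$ pulls and receives i.i.d. grades from each arm. Thus $\mathbb E[N_{n_0}]\le m$, where $m=\mathbb E[N_T^{\mathcal A}]+\gamma T$. By Markov's inequality, the probability of a switch is at most $m/(\varepsilon T)+2/T$. A switch adds at most $T$ pulls, so $\mathbb E[N_T]\le m+m/\varepsilon+2$. ∎

## Appendix F: Proof of Theorem 5

### Guarantees for Algorithm 3

Condition on the past and on the grades of round $t$. The arms $a_t$ and $b_t$ are then i.i.d., so $\mathbb P[a_t\ne b_t]\le(K-1)/K$. For every arm $i$, the bounded variable

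$$
e_t(i)=d_t(i,a_t)-d_t(i,b_t)+d_t(a_t,b_t)
$$

therefore has conditional mean at most $\bar d$, where

$$
\bar d=\frac{K-1}{2K}\ \text{ with duels},\qquad \bar d=\frac{K-1}K\ \text{ without duels}.
$$

*When grades are observed*, let $g_t(i)=u_{t-1}(x_{t,i})+\tau_{t-1}d_t(i,b_t)$. These vectors satisfy the conditions of Lemma 2. For either definition of $d_t$, Lemma 1 gives $\mu(x_{t,i},z)-\mu(y_t,z)\le d_t(i,a_t)$ for all $z$. Hence

$$
C_t(i)\le u_{t-1}(x_{t,i})-u_{t-1}(y_t)+\tau_{t-1}d_t(i,a_t)
=g_t(i)-g_t(a_t)+\tau_{t-1}e_t(i).
$$

We have $\sum_t\tau_{t-1}=(T+1)/2$. By Lemma 2, Azuma's inequality and a union bound, with probability $1-O(1/T)$,

$$
W_T\ge\frac{1-\bar d}2-O(\eta_T).
$$

This gives the first and third values.

*With duels alone*, let $g_t(i)=d_t(i,b_t)$, so that $d_t(i,a_t)=g_t(i)-g_t(a_t)+e_t(i)$. The same argument gives $\sum_td_t(i,a_t)\le\bar dT+O(T\eta_T)$ for all $i$. Thus the set $S_i=\{t:y_t\ge x_{t,i}\}$ has at least $\frac{K+1}{2K}T-O(T\eta_T)$ elements. Finally,

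$$
\mu(\hat Q,\hat P^{(i)})\ge\frac1{T^2}\sum_{s,t\in S_i}\mu(y_s,x_{t,i})
\ge\frac1{T^2}\sum_{s,t\in S_i}\mu(x_{s,i},x_{t,i})=\frac{|S_i|^2}{2T^2},
$$

which gives the second value.

### Matching adversaries

Each adversary maintains nested open intervals $J_1=(0,1)\supset J_2\supset\cdots$. In round $t$ it marks equally spaced points inside $J_t$.

In the first two constructions, every grade is a marked point, and $J_{t+1}$ is the gap immediately above $y_t$. Every grade of round $s$ then exceeds all earlier grades of the agent. If $x_{s,i}>y_s$, it also exceeds all later ones. Therefore

$$
\mu(\hat Q,\hat P^{(i)})\le\frac1{T^2}\sum_s(T-s+1)\,\mathbf 1[x_{s,i}\le y_s]. \tag{4}
$$

**Full feedback.**Mark $K$ points and assign them to the arms by a fresh uniform permutation. The rank of $y_s$ in its round is uniform on $[K]$. Averaging (4) over $i$ gives

$$
\mathbb E[W_T]\le\frac{K+1}{2K}\cdot\frac{T+1}{2T}.
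$$

The agent with grades and duels sees less, so this bound applies to it too.

**Grades alone.**
Draw a hidden uniform arm $I$. In round $t$, mark points $z_0<\dots<z_{T-1}$ and draw a fresh uniform $U_t\in\{0,\dots,T-1\}$. Give arm $I$ the point with index $U_t+1\bmod T$, and give every other arm $z_{U_t}$.

The observed index is uniform whichever arm is pulled, and $J_{t+1}$ depends only on $J_t$ and that index. All observations and actions are therefore independent of $I$. It follows that $\mathbb P[x_{s,I}\le y_s]\le1/K+1/T$, and (4) gives

$$
\mathbb E[W_T]\le\frac1{2K}+O(1/T).
$$

**Duels alone.**
Draw a hidden uniform arm $I$. In each round, rank the arms by a fresh uniform permutation and choose distinct grades in that order. Arm $I$ and the arms above it receive marked points of $J_t$. The arms below it receive negative numbers.

Call round $t$ a *success* if $y_t\ge x_{t,I}$. After a success, let $J_{t+1}$ be the gap immediately above $y_t$. After a failure, let it be the gap immediately below $x_{t,I}$.

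We have $y_t<x_{s,I}$ in each of the following cases:

- Round $t$ is a failure. Then $y_t<0<x_{s,I}$.
- Round $t$ is a success and $t<s$. Then $x_{s,I}\in J_{t+1}$, which lies above $y_t$.
- Round $t$ is a success, round $s$ is a failure and $s<t$. Then $y_t\in J_{s+1}$, which lies below $x_{s,I}$.

So $\mu(y_t,x_{s,I})>0$ requires two successes $s\le t$. If there are $V$ successes in total, then

$$
W_T\le\frac{V(V+1)}{2T^2}.
$$

The duels depend only on the permutations, so all actions are independent of $I$. With probability at least $1/K$, arm $I$ is therefore pulled at most $T/K$ times.

Given $I$, the past and $a_t$, a success has probability $\frac12+\frac12\mathbf 1[a_t=I]$. By Azuma's inequality, with probability at least $1/K-o(1)$,

$$
V\le\frac{K+1}{2K}T+T^{2/3}.
$$

Hence no number greater than $(K+1)^2/(8K^2)$ is attainable. ∎
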